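# Variational Bayes for Sparse Deep Neural Networks Overfits at the Shannon Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the spike-and-slab variational posterior of Bai, Song and Cheng does with the edges that the regression function does not need. It uses them as an optimal lossy code for the noise. Suppose that a sufficiently wide ReLU network with at least eight hidden layers has $s$ active edges out of $H$, and that $n^{-1}\log\binom Hs\to R$. For every square-integrable regression function, the training error tends to Shannon's distortion $\sigma^2e^{-2R}$, and the estimation error at a new covariate is asymptotically $\mathcal N(0,\sigma^2(1-e^{-2R}))$. The exact posterior under the same prior is consistent. We then find a sharp threshold for the approximated objective with which the adaptive procedure is implemented. With a penalty of $\kappa\log n$ per edge, the error is asymptotically $\mathcal N(0,\sigma^2(1-\kappa))$ when $\kappa<1$, whereas nearly minimax rates hold when $\kappa>1$.

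## 1 Introduction

Sparse deep neural networks (DNNs) are cheap to store and to evaluate, and they attain nearly minimax rates in nonparametric regression [1]. A spike-and-slab prior on the edges gives a Bayesian method with the same guarantee [2]. Its posterior is hard to sample, so it is commonly replaced by a variational Bayes (VB) approximation, which maximizes the evidence lower bound (ELBO).

Bai, Song and Cheng [3] analyze this approximation when the prior is uniform over all masks with exactly $s$ active edges and the variational family has independent edges. They bound the risk by an approximation error plus terms nearly linear in $s$, and then choose the architecture by a penalized ELBO. Since this requires a search over all masks, their algorithm minimizes an approximated objective, which their theory does not cover.

An upper bound does not say what happens when $s$ is too large: the surplus edges might simply stay idle. In this paper, we determine what the VB posterior does with them. Our starting point is a remark in [3], that a product distribution with exactly $s$ active edges has a single mask. All masks have the same prior probability, so the ELBO charges for the precision of the weights but is indifferent to the wiring. The wiring is therefore a free memory of $\Lambda=\log\binom Hs$ nats, where $H$ is the number of possible edges.

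We show that the VB posterior fills this memory with noise, as efficiently as information theory permits. If $\Lambda/n\to R$, its error has an explicit Gaussian limit and its squared Hellinger risk tends to
$$1-\frac{2}{\sqrt{5-e^{-2R}}}.$$
The limit is the same for every regression function and for both slabs of [3]. The variational approximation is responsible for all of this error, because the exact posterior is consistent.

In the approximated objective of [3], the same memory can be bought at a fixed price $\lambda_s$ per edge. We prove that the critical price is $\log n$. Below it, the procedure selects of order $n/\log n$ edges and is inconsistent at every regression function. Above it, the procedure satisfies an oracle inequality. We apply these results to Hölder smooth functions and to teacher networks. For the latter, we also show that the fixed-architecture bound of [3] is attained, up to a factor $n^{o(1)}$, at every fixed teacher.

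These results do not contradict the theorems of [3], whose hypotheses exclude $R>0$ and whose adaptive theory concerns the exact ELBO. Like those theorems, ours describe global optimizers.

### 1.1 Related work

Upper bounds for variational DNNs are available for tempered posteriors [4], independent Bernoulli masks [5], mixtures over architectures [6] and heavy-tailed weights [7]. The known failures of mean-field networks are mainly failures of underfitting [8], [9]. Harvey, Pleiss and Hughes [10] show that ELBO-based hyperparameter learning can overfit in linear regression with low-rank covariances. Our threshold is a minimal penalty in the sense of Birgé and Massart [11], who treat collections of linear models. Zhu and Srebro [12] compute worst-case limiting errors of two-part codes in agnostic classification. Here the model is well specified and the limit holds at every truth. We know of no earlier limit law of this kind for a variational DNN.

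That wiring stores information is an old idea. Tabulating short patterns and selecting each with one wire goes back to Lupanov [13], and Yarotsky [14] used such a cache in ReLU approximation. Kumar, Luo and Sellke [15] count the information in a mask as additional parameters. Mușat [16] obtains the sharp capacity of the sparsity pattern for looped networks. Our construction adapts the idea of [13], [14] so as to reach the full capacity $\Lambda$ at constant depth, with bounded weight means and negligible KL cost.

The random code we use is Shannon's [17]. Lemma 4.2 is a random-design form of the principle that good source codes imitate the optimal test channel [18]. The proof of Theorem 5.2 follows the testing argument of [19] and [3].

### 1.2 Notations

Logarithms are natural unless a base is shown, $x_+=\max(x,0)$, and $|\cdot|$ is the Euclidean norm. The norm $\|\cdot\|_2$ is taken under the covariate distribution. Constants $c,C>0$ do not depend on $n$. Limits of random quantities are in probability, $\rightsquigarrow$ denotes weak convergence in probability, and "w.h.p." means with probability tending to one.

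## 2 Nonparametric Regression via Sparse Bayesian Networks

We observe
$$Y_i=f_0(X_i)+\sigma\epsilon_i,\qquad i=1,\dots,n,$$
where $X_i\sim\mathcal U([-1,1]^p)$ and $\epsilon_i\sim\mathcal N(0,1)$ are all independent. The dimension $p$, the known noise level $\sigma>0$ and the function $f_0\in L_2$ are fixed.

### 2.1 Deep neural networks

A network $f_\theta$ of depth $L$ is a composition of $L$ affine maps separated by coordinatewise ReLUs. As in [3], each of the $L-1$ hidden layers has width $W=12pN$ for an integer $N$. The vector $\theta\in\mathbb R^H$ lists all weights and biases, which we call edges. Thus $H\asymp LW^2$ for $L\ge3$.

Write $g_\theta=(f_\theta-f_0)/\sigma$. The squared Hellinger distance to the truth is
$$d^2(P_\theta,P_0)=\mathbb E_X\big[1-e^{-g_\theta(X)^2/8}\big].$$

### 2.2 Spike-and-slab prior

The prior $\pi$ draws a mask $\gamma\in\{0,1\}^H$ uniformly among those with $s$ active edges. Inactive edges are zero. Active edges are drawn independently from a fixed slab $\mathcal M_0$, which is either $\mathcal U([-B_0,B_0])$ with $B_0>1$, or $\mathcal N(0,\sigma_0^2)$. We denote the exact posterior by $\pi_n$.

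## 3 Variational Inference

For a distribution $Q$ of $\theta$, define the normalized training error
$$T(Q)=\int\frac1n\sum_{i=1}^n\big(\epsilon_i-g_\theta(X_i)\big)^2\,dQ.$$
The *error law* $\mathcal E(Q)$ is the distribution of $g_\theta(X)$, given the data, when $\theta\sim Q$ and $X$ is a new covariate. Up to a constant, the negative ELBO is
$$\mathcal L(Q)=\tfrac n2T(Q)+\mathrm{KL}(Q\|\pi),\qquad\text{and}\qquad \mathrm{KL}(Q\|\pi_n)=\mathcal L(Q)-\mathcal L(\pi_n).\tag{1}$$

Under a member $q$ of the variational family $\mathcal Q$, the edges are independent and $\theta_i\sim\nu_i\mathcal M_i+(1-\nu_i)\delta_0$. According to the slab, $\mathcal M_i$ is uniform on a subinterval of $[-B_0,B_0]$ or is normal. Put
$$K(q)=\sum_i\nu_i\,\mathrm{KL}(\mathcal M_i\|\mathcal M_0).$$

The divergence $\mathrm{KL}(q\|\pi)$ can be finite only on the subfamily $\mathcal Q_s$ where $\nu_i\in\{0,1\}$ and $\sum_i\nu_i=s$. There it equals $\Lambda+K(q)$. The VB posterior $\widehat q$ therefore minimizes $\frac n2T(q)+K(q)$ over $\mathcal Q_s$. Throughout, a minimizer means any measurable choice within a fixed additive constant of the infimum.

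## 4 VB Posterior Asymptotics

In this section the architecture is specified in advance and depends on $n$.

**Condition 4.1.** For some constants $c,C>0$,
$$9\le L\le C\log n,\qquad n^c\le s\le n,\qquad s^{1/2+c}\le W\le s.$$

The lower bound on $W$ says that the network is sparse. The upper bound is implied by Condition 5.3 of [3]. Since $(H/s)^s\le\binom Hs\le(eH/s)^s$,
$$\Lambda=s\{\log(W^2/s)+O(\log\log n)\}\asymp s\log n.\tag{2}$$

The first lemma shows that the mask alone attains Shannon's distortion.

**Lemma 4.1.** *Assume Condition 4.1 and $\Lambda/n\to R\in[0,\infty)$. For every $\delta>0$, w.h.p. there is $q\in\mathcal Q_s$ with*
$$T(q)\le e^{-2R}+\delta,\qquad K(q)\le Cs\log\log n=o(n).$$

The second shows that nothing does better, and that attaining the bound determines the behavior away from the sample. It holds for any measurable family of regression functions.

**Lemma 4.2.** *Let $\Pi_n$ be a nonrandom distribution of $\theta$, let $Q_n$ depend on the data, and put $I_n=\mathrm{KL}(Q_n\|\Pi_n)/n$.*

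*(i) We have $T(Q_n)\ge e^{-2I_n}-o_P(1)$.*

*(ii) Let $R\in[0,\infty)$ and $D=e^{-2R}$. Suppose that $I_n\le R+o_P(1)$ and $T(Q_n)\le D+o_P(1)$. Then, for nonrandom, uniformly bounded measurable functions $\psi_\theta$,*
$$\int\Big\{\frac1n\sum_i\psi_\theta(X_i,\epsilon_i)-\mathbb E\,\psi_\theta\big(X,g_\theta(X)+\sqrt D\,Z\big)\Big\}dQ_n\to0,\tag{3}$$
*where $Z\sim\mathcal N(0,1)$ is independent of $X$. Moreover, $\mathcal E(Q_n)\rightsquigarrow\mathcal N(0,1-D)$.*

Part (ii) rules out harmless overfitting by narrow spikes at the design points. Locating those points would cost information, and an optimal code has none to spare. Together, the lemmas give the limit of the VB posterior.

**Theorem 4.1.** *Assume Condition 4.1 and $\Lambda/n\to R\in[0,\infty)$. For every $f_0\in L_2$:*

*(i) We have $K(\widehat q)/n\to0$ and*
$$T(\widehat q)\to e^{-2R},\qquad \mathcal E(\widehat q)\rightsquigarrow\mathcal N(0,1-e^{-2R}),\qquad\int d^2(P_\theta,P_0)\,d\widehat q\to1-\frac2{\sqrt{5-e^{-2R}}}.$$

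*(ii) For independent draws $\theta,\theta'$ from $\widehat q$ and a new covariate $X$, we have $f_\theta(X)-f_{\theta'}(X)\to0$.*

*(iii) Let $R>0$ and fix a level in $(0,1)$. The set of $x$ at which the equal-tailed credible interval for $f_\theta(x)$ contains $f_0(x)$ has measure $o_P(1)$.*

Within Condition 4.1 and the range $s=O(n/\log n)$, the VB posterior is thus consistent if and only if $s=o(n/\log n)$. By (ii), averaging a fixed number of draws, as in the experiments of [3], leaves the limiting error unchanged.

The next theorem shows that the prior is not at fault.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1,*
$$T(\pi_n)\to1,\qquad\int d^2(P_\theta,P_0)\,d\pi_n\to0,\qquad\frac1n\mathrm{KL}(\widehat q\|\pi_n)\to R-\frac{1-e^{-2R}}2.$$

The exact posterior can spread its mass over the many masks whose surplus edges do nothing. The VB posterior must choose one mask, and the best single mask encodes the noise.

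## 5 Adaptive Architecture Search

The adaptive procedure of [3] uses the priors $\pi(N)=\lambda^N/\{(e^\lambda-1)N!\}$, with $\lambda>0$ fixed, and $\pi(s)\propto e^{-\lambda_ss}$. For the exact ELBO, Theorem 5.1 of [3] allows $\lambda_s=aL\log n$ with any $a>0$.

The implementation [3, Appendix B] lets the $\nu_i$ vary continuously and approximates the KL divergence of the mask by a function of $\bar s=\sum_i\nu_i$. With the Monte Carlo estimate of the likelihood term replaced by its expectation, and constants dropped, the objective is
$$\widetilde{\mathcal L}(N,q)=\frac n2T(q)+K(q)+\lambda_s\bar s-\frac12\log_2\Big\{2\pi e\,\bar s\Big(1-\frac{\bar s}H\Big)\Big\}-\log\pi(N).\tag{4}$$
Let $(\widetilde N,\widetilde q)$ minimize (4) over all $N\ge1$ and all $q\in\mathcal Q$ with $0<\bar s<H$. Let $\widetilde s$ be the resulting value of $\bar s$.

**Theorem 5.1.** *Let $9\le L\le C\log n$ and $\lambda_s/\log n\to\kappa\in(0,\infty)$. Put $D=\min(\kappa,1)$. For every $f_0\in L_2$,*
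$$T(\widetilde q)\to D,\qquad\mathcal E(\widetilde q)\rightsquigarrow\mathcal N(0,1-D),\qquad\frac{\widetilde s\log n}n\to\frac12\log\frac1D.$$
*In particular, $\int d^2(P_\theta,P_0)\,d\widetilde q\to1-2/\sqrt{5-D}$, and the procedure is consistent if and only if $\kappa\ge1$.*

For a single mask, the exact ELBO contains the term $\log\binom Hs$, which (4) omits. One edge can store about $\log n$ nats, so a nat costs $\kappa$. Once $nx$ nats are stored, the next one raises the log-likelihood by $e^{-2x}$. The optimizer stops when $e^{-2x}=\kappa$. For example, the BIC value $\lambda_s=\frac12\log n$ leaves an error with half the variance of the noise.

Above the threshold, the approximated objective adapts to the complexity of $f_0$.

**Theorem 5.2.** *Let $2\le L\le C\log n$ and $(1+c)\log n\le\lambda_s\le CL\log n$. Let $f^*$ be any nonrandom sequence of networks of depth $L$ with at most $s^*$ nonzero edges, all in $[-1,1]$, where $1\le s^*\le n$. Then*
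$$\int d^2(P_\theta,P_0)\,d\widetilde q=O_P\Big(\frac{L^2s^*\log n}n+L\|f^*-f_0\|_2^2\Big).$$

## 6 Applications

### 6.1 Hölder smooth function

**Corollary 6.1.** *Let $f_0$ be $\alpha$-Hölder smooth and $\lambda_s=\kappa\log n$. Let $L=\lceil C_0\log n\rceil$, with $C_0$ sufficiently large in terms of $\alpha$ and $p$. Then*
$$\int d^2(P_\theta,P_0)\,d\widetilde q=\begin{cases}O_P\big(n^{-2\alpha/(2\alpha+p)}\log^4n\big),&\kappa>1,\\[2pt] 1-2/\sqrt{5-\kappa}+o_P(1),&0<\kappa<1.\end{cases}$$

An arbitrarily small change of $\kappa$ thus separates a nearly minimax rate from inconsistency.

### 6.2 Teacher-student framework

Now let $f_0$ be a fixed ReLU network of depth at most $L$.

**Corollary 6.2.** *Let $L\ge9$ be fixed and $\lambda_s=aL\log n$ with $a>0$. Then $\int d^2(P_\theta,P_0)\,d\widetilde q$ is $O_P(\log n/n)$ if $aL>1$, and tends to $1-2/\sqrt{5-aL}$ if $aL<1$.*

So the freedom to choose any $a>0$ does not carry over from the exact objective to the approximated one.

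For a prespecified student, Corollary 6.3 of [3] bounds the risk by $s/n$ times logarithmic factors. Our last result shows that this cost is incurred however small the teacher is.

**Theorem 6.1.** *Let $f_0$ be a fixed teacher network. Assume Condition 4.1 and $s\le n^{1-c}$. For every $\delta>0$, w.h.p.,*
$$\int\frac1n\sum_ig_\theta(X_i)^2\,d\widehat q\ge(2-\delta)\frac\Lambda n,\qquad\int d^2(P_\theta,P_0)\,d\widehat q\ge\frac s{n^{1+\delta}}.$$

## 7 Summary

When a variational objective does not charge for the choice of mask, the mask becomes an optimal code for the noise. This gives the exact limit of the VB posterior of [3] and the exact minimal penalty for its approximated objective.

We have not optimized the depth requirement, and the lower bounds do not cover the one- and two-hidden-layer networks in the experiments of [3]. The error law for $s\gg n/\log n$ remains open, as does the question of how much noise a gradient method manages to encode.

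## Appendix A: Technical Details

Write $\ell=\log n$ and $d_\theta=d(P_\theta,P_0)$. The log-likelihood ratio of $P_0$ to $P_\theta$ is
$$l_n(\theta)=\sum_i\big\{\tfrac12g_\theta(X_i)^2-\epsilon_ig_\theta(X_i)\big\},$$
so that $\int l_n\,dQ=\frac n2T(Q)-\frac12\sum_i\epsilon_i^2$. We use three elementary facts.

**Perturbation.** If $\|\theta\|_\infty,\|\theta'\|_\infty\le B$ with $B\ge1$, induction over the layers gives
$$\|f_\theta\|_\infty\le\{B(W+1)\}^L,\qquad\|f_\theta-f_{\theta'}\|_\infty\le L\{B(W+1)\}^L\|\theta-\theta'\|_\infty.\tag{5}$$

**Fixed networks.** A fixed network of depth at most $L$ can be realized at depth $L$ with $O(1)$ neurons per layer and all edges in $[-1,1]$. To do so, represent the output bias by a constant neuron, scale the hidden neurons down by homogeneity, replicate the last hidden neurons, and add identity layers. Networks of depth two are dense in $L_2$ [21].

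**Slabs of scale $\tau$.** For a center $\theta_i^*\in[-1,1]$ and small $\tau$, take $\theta_i=\theta_i^*+\tau\zeta_i$, where $\zeta_i$ is $\mathcal U([-1,1])$ or $\mathcal N(0,1)$ according to the slab. This contributes $\log(1/\tau)+O(1)$ to $K$. For at most $s$ such edges, $\zeta=\max_i|\zeta_i|$ satisfies
$$\Pr(\zeta>x)\le2se^{-x^2/2},\qquad\mathbb E(1+\zeta)^j\le s(Cj)^{j/2}\quad(j\ge1).\tag{6}$$

### A.1 Proof of Lemma 4.1

We first describe the functions that the mask will store. Put
$$A=\lfloor W/\ell^6\rfloor,\qquad k=\lfloor(1-1/\ell)s/A\rfloor,\qquad m=Ak,\qquad M=\lfloor A/k\rfloor.$$
Condition 4.1 and (2) give
$$m\sim s,\qquad m\le s-s/\ell,\qquad kM\le A,\qquad m\log M\sim\Lambda.\tag{7}$$

Let $u=(x_1+1)/2$, and let $r=r(u)$ be the distance from $u$ to $(2/A)\mathbb Z$. For $0\le a<A$ and $0\le j<k$, define the *block*
$$(a,j)=\{x:\ a\le Au<a+1,\ \ j\le mr<j+1\}.$$
Its local coordinate is $t=mr-j$. The $m$ blocks are disjoint, each has probability $1/m$, and $t$ is uniform on $[0,1]$ given the block.

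Take an integer $b$ with $5\le b\le2\ell^3$. For $\alpha=1,\dots,b$, let $\chi_\alpha$ be the trapezoid on $\mathbb R$ with support
$$[(\alpha-1)/b+b^{-2},\ \alpha/b-b^{-2}]$$
that equals one on the *plateau* $[(\alpha-1)/b+2b^{-2},\ \alpha/b-2b^{-2}]$.

A codebook $v_1,\dots,v_M\in\mathbb R^b$ defines the functions $\varphi_w=\sum_\alpha v_{w,\alpha}\chi_\alpha$. Given an index $w(B)$ for every block $B$, put $F(x)=\varphi_{w(B)}(t)$ on $B$, and $F=0$ on the remaining null set.

**Lemma A.1.** *Assume Condition 4.1, and let $f_1$ be a fixed network of depth at most $L$. For all large $n$, every such $b$, every codebook in $[-\ell,\ell]^b$ and every choice of indices, there is $q\in\mathcal Q_s$ with*
$$K(q)\le Cs\log\ell,\qquad\int\|f_\theta-f_1-\sigma F\|_\infty^2\,dq\le n^{-4}.$$

*Proof.* Put $h=1/(mb^2)$ and $\eta=h/(8\ell)$. We first build a deterministic network with all edges in $[-1,1]$.

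*Layers 1 and 2.* From $O(A)$ ramps of $u$ in the first layer, the second layer computes
$$\frac r2=\frac12u_++\sum_{a=1}^{A-1}(-1)^a\Big(u-\frac aA\Big)_+$$
and the trapezoids of height $h$,
$$U_a=\Big(u-\frac aA\Big)_+-\Big(u-\frac aA-h\Big)_+-\Big(u-\frac{a+1}A+h\Big)_++\Big(u-\frac{a+1}A\Big)_+.$$

*Layer 3.* This layer contains the ramps $\frac12(r-ih)_+$ for $0\le i\le kb^2$, and the $kM$ gates
$$G_{j,w}=\Big(\frac h4-\sum_{a:\,w(a,j)=w}\xi_{a,j}U_a\Big)_+.$$
We call the $m$ edges $\xi_{a,j}$ *pointers*. Their values may be anywhere in $[1/4,1]$.

*Layer 4.* This layer computes
$$Z^\pm_{j,w}=\big(\pm\eta\,\varphi_w(mr-j)-G_{j,w}\big)_+.$$
The function $r\mapsto\varphi_w(mr-j)$ vanishes for $r\le h$. It has at most $4b$ knots, all in $h\mathbb Z\cap[0,1/A]$, and its slope jumps by at most $\ell/h$ at each. Hence $Z^\pm_{j,w}$ needs at most $4b$ ramps from layer 3, with coefficients bounded by $2\eta\ell/h\le1$.

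We claim that
$$\sum_{j,w}Z^\pm_{j,w}=\eta(\pm F)_+.\tag{8}$$
If $u$ is within $h$ of $A^{-1}\mathbb Z$, then $mr\le b^{-2}$ or $mr\ge k-b^{-2}$. Every $\varphi_w(mr-j)$ then vanishes, and so do both sides of (8).

Otherwise, let $x$ lie in block $(a,j)$. Then $U_a=h$ and all other $U_{a'}$ vanish. For $j'\ne j$ we have $\varphi_w(mr-j')=0$, so $Z^\pm_{j',w}=0$. For $w\ne w(a,j)$ we have $G_{j,w}=h/4>\eta\ell$, so $Z^\pm_{j,w}=0$. Finally, $G_{j,w(a,j)}=0$. This proves (8).

*Remaining layers.* Let $J=\lceil(\sigma/\eta)^{1/2}\rceil=O(s^{1/2}\ell^4)$. Layer 5 forms the two sums (8). Layer 6 makes $J$ copies of each, layer 7 adds each set of copies, and layer 8 makes $J$ copies again. Output weights $\pm\sigma/(J^2\eta)$ then produce $\sigma F$. If $L>9$, insert identity layers after layer 5. Run $f_1$ in parallel and add it at the output.

*Counting.* Since $kb^2=O(s^{1/2-c}\ell^{12})$, each layer uses $O(A+kb^2+J)=o(W)$ neurons. The number of edges other than pointers is
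$$O(Ab+kb^2+J+L)=O(s/\ell^3).$$
By (7), at most $s$ edges have been used. Bring the total to exactly $s$ by joining unused neurons of layers 1 and 2; at least $W^2/4\ge s$ positions are available. These padding edges have no path to the output, and we give them the slab $\mathcal M_0$.

*Randomizing the weights.* Give the pointers center $1/2$ and scale $\ell^{-3}$. Center the other working edges at their values above, with scale $e^{-\ell^3}$. Then $K(q)\le3m\log\ell+O(s)$.

On $\{\zeta\le\ell^2\}$, all pointers lie in $[1/4,1]$. Apply (5) to the sampled network and to the network with the same pointers and exact remaining weights, omitting the padding edges from both. The error is at most $L(2W+2)^L\ell^2e^{-\ell^3}$.

By (6), the complementary event has probability at most $2se^{-\ell^4/2}$. By (5) and (6), the fourth moment of the error is at most $e^{O(\ell^2)}$. The Cauchy–Schwarz inequality completes the proof. ∎

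The next lemma is Shannon's random coding bound [17], with a proof for completeness.

**Lemma A.2.** *Fix $0<D<1$ and $\rho>\frac12\log(1/D)$. Let $v_1=0$, and let $z\sim\mathcal N(0,I_j)$ and $v_2,\dots,v_M\sim\mathcal N(0,(1-D)I_j)$ be independent. As $j\to\infty$, uniformly over $M\ge e^{j\rho}$,*
$$\min_w|z-v_w|^2/j\le D+o_P(1).$$

*Proof.* Write $z=v^*+\sqrt D\,z'$, where $v^*\sim\mathcal N(0,(1-D)I_j)$ and $z'\sim\mathcal N(0,I_j)$ are independent. The log density of $(v^*,z)$ with respect to the law of $(v_2,z)$ is
$$\iota(v,z)=\frac j2\log\frac1D-\frac{|z-v|^2}{2D}+\frac{|z|^2}2.$$
Fix $\delta>0$ and $\rho'\in(\frac12\log(1/D),\rho)$, and let
$$S=\{(v,z):\ \iota(v,z)\le j\rho',\ |z-v|^2\le j(D+\delta)\}.$$
By the law of large numbers, $(v^*,z)\in S$ w.h.p. Therefore, w.h.p. over $z$,
$$\Pr\{(v_2,z)\in S\mid z\}\ge e^{-j\rho'}\Pr\{(v^*,z)\in S\mid z\}\ge\tfrac12e^{-j\rho'}.$$
Since $(M-1)e^{-j\rho'}\to\infty$, some $(v_w,z)$ lies in $S$ w.h.p. ∎

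**Proof of Lemma 4.1.** Choose a fixed network $f_1$ of depth two that is close to $f_0$ in $L_2$. If $R=0$, apply Lemma A.1 with $F=0$.

Let $R>0$. The mean number of observations in a block is $\mu=n/m\asymp\ell$, and $(\log M)/\mu\to R$ by (7). Fix $D\in(e^{-2R},1)$ and put $b=\lceil\ell^3\rceil$. Independently of the data, draw a codebook in $\mathbb R^b$ as in Lemma A.2. Its entries lie in $[-\ell,\ell]$ w.h.p. Let $w(B)$ attain
$$V_B=\min_w\sum_{i:\,X_i\in B}\big(\epsilon_i-\varphi_w(t_i)\big)^2,$$
where $t_i$ is the local coordinate of $X_i$.

A given block contains $\mu(1+o_P(1))$ observations. The probability that one of them misses the plateaus, or that two share a plateau, is at most $(4\mu+\mu^2)/b=o(1)$. Outside this event, the observations read distinct coordinates of the codewords. Lemma A.2, applied conditionally on the design, gives $V_B/\mu\le D+o_P(1)$.

Since $v_1=0$, we have $V_B\le\sum_{X_i\in B}\epsilon_i^2$. Thus $V_B/\mu$ has bounded second moment, and $\mathbb E(V_B/\mu-D)_+\to0$. The $V_B$ are identically distributed, so Markov's inequality gives
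$$\frac1n\sum_i\big(\epsilon_i-F(X_i)\big)^2=\frac1m\sum_B\frac{V_B}\mu\le D+o_P(1).\tag{9}$$

For the $q$ of Lemma A.1, Minkowski's inequality yields
$$T(q)^{1/2}\le D^{1/2}+\|f_1-f_0\|_2/\sigma+o_P(1).$$
Take $D$ close to $e^{-2R}$ and $f_1$ close to $f_0$. ∎

### A.2 Proof of Lemma 4.2

**Lemma A.3.** *Let $\Pi$ be a nonrandom distribution and $E$ an event of probability tending to one. Let $\Phi_\theta$ be a function of the data, bounded above in $\theta$, with $\int\mathbb E[1_Ee^{\Phi_\theta}]\,d\Pi\le C$. Then, w.h.p., simultaneously for all $Q$,*
$$\int\Phi_\theta\,dQ\le\mathrm{KL}(Q\|\Pi)+\ell.$$

*Proof.* By Markov's inequality, $\int e^{\Phi_\theta}d\Pi\le n$ w.h.p. Now apply the Donsker–Varadhan inequality $\int\Phi\,dQ\le\mathrm{KL}(Q\|\Pi)+\log\int e^\Phi d\Pi$. ∎

**Proof of Lemma 4.2.** It suffices to treat real $\psi_\theta$ with $|\psi_\theta|\le1$. Fix $D\in(0,1]$ and $\omega\in\mathbb R$. Let $\bar\psi_\theta$ be the expectation in (3), and let $\Delta_n$ be the left side of (3). Define
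$$\Phi_\theta=\sum_i\Big[\frac12\log\frac1D-\frac{(\epsilon_i-g_\theta(X_i))^2}{2D}+\frac{\epsilon_i^2}2+\omega\{\psi_\theta(X_i,\epsilon_i)-\bar\psi_\theta\}-\frac{\omega^2}2\Big].$$
The first three terms form the log density of $\mathcal N(g_\theta(X_i),D)$ with respect to $\mathcal N(0,1)$, evaluated at $\epsilon_i$. A change of measure and Hoeffding's lemma therefore give $\mathbb Ee^{\Phi_\theta}\le1$. By Lemma A.3 and the law of large numbers,
$$\frac12\log\frac1D+\frac12-\frac{T(Q_n)}{2D}+\omega\Delta_n-\frac{\omega^2}2\le I_n+o_P(1).\tag{10}$$

For (i), there is nothing to prove when $T(Q_n)>1$. Otherwise, use (10) with $\omega=0$ on the finite grid $D\in\{1/j,2/j,\dots,1\}$. The smallest grid point with $D\ge T(Q_n)$ gives
$$e^{-2I_n}\le D+o_P(1)\le T(Q_n)+1/j+o_P(1).$$
Since $j$ is arbitrary, (i) follows.

For (ii), inequality (10) with $D=e^{-2R}$ becomes $\omega\Delta_n\le\omega^2/2+o_P(1)$. Taking small $\omega$ of both signs proves (3).

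Apply (3) to $\psi_\theta(x,\epsilon)=e^{\mathrm i\omega\epsilon}$. The empirical term tends to $e^{-\omega^2/2}$, so
$$e^{-D\omega^2/2}\int\mathbb E_Xe^{\mathrm i\omega g_\theta(X)}\,dQ_n\to e^{-\omega^2/2}$$
for every $\omega$. Lévy's continuity theorem gives $\mathcal E(Q_n)\rightsquigarrow\mathcal N(0,1-D)$. ∎

### A.3 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** (i) Put $x=K(\widehat q)/n$ and $D=e^{-2R}$. Lemma 4.2(i) with $\Pi_n=\pi$, followed by Lemma 4.1, gives
$$\tfrac12e^{-2(R+x)}+x\le\tfrac12T(\widehat q)+x+o_P(1)\le\tfrac12D+o_P(1).$$
The left side is strictly increasing in $x\ge0$ and equals $D/2$ at zero. Hence $x\to0$ and $T(\widehat q)\to D$. Lemma 4.2(ii) now gives the error law. The Hellinger limit follows from $\mathbb Ee^{-(1-D)Z^2/8}=2/\sqrt{5-D}$.

(ii) Apply (3) with $\psi_\theta(x,\epsilon)=e^{\mathrm i\omega(\epsilon-g_\theta(x))}$ to obtain
$$\int\frac1n\sum_ie^{\mathrm i\omega(\epsilon_i-g_\theta(X_i))}\,d\widehat q\to e^{-D\omega^2/2}.\tag{11}$$

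Next, regard the pair $(\theta,\theta')$ as a parameter with regression function $f_\theta$. Let its reference distribution draw one uniform mask and two independent sets of slab weights. The divergence of $\widehat q\otimes\widehat q$ from this distribution is $\Lambda+2K(\widehat q)=nR+o_P(n)$. So (3) also applies to the pair, with $\psi_{\theta,\theta'}(x,\epsilon)=e^{\mathrm i\omega(\epsilon-g_{\theta'}(x))}$.

The empirical term is again the left side of (11). The population term is
$$e^{-D\omega^2/2}\iint\mathbb E_Xe^{\mathrm i\omega(g_\theta(X)-g_{\theta'}(X))}\,d\widehat q\,d\widehat q.$$
The double integral therefore tends to one for every $\omega$, which proves (ii).

(iii) Let the level be $1-2\eta$. Two draws fall on or beyond opposite ends of the interval with probability at least $\eta^2$. By (ii), the length of the interval thus tends to zero in measure.

If the interval at $x$ contains $f_0(x)$ and has length at most $\sigma\delta$, then $\widehat q\{|g_\theta(x)|\le\delta\}\ge1-2\eta$. The set of such $x$ has covariate probability at most $\mathcal E(\widehat q)([-\delta,\delta])/(1-2\eta)$. The limit law has no atom, so letting $n\to\infty$ and then $\delta\to0$ proves (iii). ∎

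**Proof of Theorem 4.2.** Realize a fixed network $f_1$ on $O(1)$ specified neurons per layer, using $s_1=O(L)$ edges in $[-1,1]$. There are $H_1=O(LW)$ possible edges, including biases, that enter these neurons or the output.

Let $S$ be the event that, among these $H_1$ edges, exactly those of $f_1$ are active, and that their values are within $e^{-\ell^3}$ of their targets. On $S$, no other edge affects the output, and (5) gives $\|f_\theta-f_1\|_\infty=o(1)$. The prior probability of the condition on the mask is
$$\binom{H-H_1}{s-s_1}\Big/\binom Hs\ge H^{-s_1}\Big(1-\frac{H_1}{H-s}\Big)^s.$$
Hence $-\log\pi(S)=O(s/W+\ell^4)=o(n)$.

By (1),
$$\frac{\mathcal L(\pi_n)}n\le\frac{\mathcal L(\pi(\cdot\mid S))}n=\frac12+\frac{\|f_1-f_0\|_2^2}{2\sigma^2}+o_P(1).$$
Put $I_n=\mathrm{KL}(\pi_n\|\pi)/n$. Since $f_1$ can be arbitrarily close to $f_0$, Lemma 4.2(i) gives
$$\tfrac12e^{-2I_n}+I_n\le\tfrac12T(\pi_n)+I_n+o_P(1)\le\tfrac12+o_P(1).$$
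Thus $I_n\to0$ and $T(\pi_n)\to1$. Lemma 4.2(ii), with zero rate, gives consistency. Finally, $\mathcal L(\pi_n)/n\to\frac12$ and $\mathcal L(\widehat q)/n\to\frac12e^{-2R}+R$, so (1) gives the last assertion. ∎

### A.4 Proofs of Theorems 5.1 and 5.2

The term $-\frac12\log_2\{\cdot\}$ in (4) is nonpositive when $1\le\bar s\le H/2$, and is always at least $-\bar s-C$. Hence
$$\widetilde{\mathcal L}(N,q)\ge\tfrac n2T(q)+K(q)+(\lambda_s-1)\bar s-\log\pi(N)-C.\tag{12}$$
A network with one edge shows that the infimum of (4) is $O_P(n)$. On the other hand, $-\log\pi(N)\ge n\ell/2$ for $N>n$ and large $n$. So $\widetilde N\le n$ w.h.p.

Put $\lambda'=\ell+2\log\ell$, and write $s_\gamma$ for the number of active edges of $\gamma$. Let $\Pi$ choose $(N,\gamma)$, with $N\le n$, with probability proportional to $\pi(N)e^{-\lambda's_\gamma}$, and then draw the active edges from $\mathcal M_0$. For large $n$ we have $He^{-\lambda'}\le N$ whenever $N\le n$. The normalizing constant is therefore
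$$\sum_{N\le n}\pi(N)(1+e^{-\lambda'})^H\le\sum_N\pi(N)e^N\le C.$$
Since the entropy of the mask under $q$ is nonnegative, for $N\le n$,
$$\mathrm{KL}(q\|\Pi)\le K(q)+\lambda'\bar s-\log\pi(N)+C.\tag{13}$$

**Proof of Theorem 5.1.** Let $R=\frac12\log(1/D)$. If $\kappa<1$, take $s=\lfloor Rn/\ell\rfloor$ and $N=\lfloor n/\ell^2\rfloor$. If $\kappa\ge1$, take $N=\lfloor\sqrt n\rfloor$ and $s=W$. In both cases Condition 4.1 holds, and
$$\Lambda/n\to R,\qquad\lambda_ss/n\to DR,\qquad-\log\pi(N)=o(n).$$
Lemma 4.1 gives
$$\widetilde{\mathcal L}(\widetilde N,\widetilde q)/n\le\tfrac12D+DR+o_P(1).\tag{14}$$

Put $y=\{K(\widetilde q)-\log\pi(\widetilde N)\}/n\ge0$ and $x=y+\lambda'\widetilde s/n$. By (12),
$$\widetilde{\mathcal L}(\widetilde N,\widetilde q)/n\ge\tfrac12T(\widetilde q)+(D-o(1))x+(1-D)y-o(1).\tag{15}$$
In particular, $x=O_P(1)$. By (13) and Lemma 4.2(i), $T(\widetilde q)\ge e^{-2x}-o_P(1)$.

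The strictly convex function $x\mapsto\frac12e^{-2x}+Dx$ attains its minimum $\frac12D+DR$ at $x=R$. Comparing (14) and (15) therefore yields
$$x\to R,\qquad T(\widetilde q)\to D,\qquad(1-D)y\to0.$$
If $D=1$, then $y\le x\to0$, so $y\to0$ in every case. This gives the limit of $\widetilde s$. By (13), Lemma 4.2(ii) applies and gives the error law, and hence the Hellinger limit. ∎

**Proof of Theorem 5.2.** Put $a_n=Ls^*\ell+n\|f^*-f_0\|_2^2$. After deleting neurons without outgoing edges, we can realize $f^*$ with $N=s^*$ on a mask of exactly $s^*$ edges, some of which may have value zero.

Let $q^*$ have these centers and scale $n^{-C'L}$. For large $C'$, (5) and (6) give $\int\|f_\theta-f^*\|_\infty^2\,dq^*\le1/n$. Also $K(q^*)=O(Ls^*\ell)$. The quadratic part of $\int l_n\,dq^*$ is nonnegative with mean $O(a_n)$. Its linear part is centered with variance $O(a_n)$. Hence
$$\widetilde{\mathcal L}(\widetilde N,\widetilde q)-\tfrac12\sum_i\epsilon_i^2\le O_P(a_n).$$

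Let $\Psi=\int l_n\,d\widetilde q+\mathrm{KL}(\widetilde q\|\Pi)$. By (12) and (13), $\Psi+\frac c2\widetilde s\ell\le O_P(a_n)$. Lemma A.3 with $\Phi_\theta=-l_n(\theta)$ gives $\Psi\ge-\ell$ w.h.p. Consequently,
$$\Psi=O_P(a_n),\qquad\widetilde s\ell=O_P(a_n).\tag{16}$$

We use the following form of the Le Cam–Birgé tests [20, Lemma 2]. For any $P_1$, there is a test based on $n$ observations whose error probabilities are at most $e^{-nd^2(P_0,P_1)/2}$, both under $P_0$ and under every $P$ with $d(P,P_1)\le d(P_0,P_1)/18$.

For each $(N,\gamma)$ with $N\le n$, put $\mathcal C_\gamma=C_1L(s_\gamma+1)\ell$. By (5), the networks on this mask with $\|\theta\|_\infty\le n$ have a $1/n$-net in supremum norm of size at most $n^{CLs_\gamma}$. Let $\phi$ be the maximum of the above tests over all $(N,\gamma)$ and all their net points with $nd_\theta^2\ge\mathcal C_\gamma/2$.

At most $n^{3j+1}$ pairs $(N,\gamma)$ have $s_\gamma=j$. So, for large $C_1$,
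$$\mathbb E\phi\le\sum_{j\ge0}n^{3j+1+CLj-C_1L(j+1)/4}\to0.$$
Suppose that $\|\theta\|_\infty\le n$ and $nd_\theta^2\ge\mathcal C_\gamma$. Then its net point is within Hellinger distance $O(1/n)=o(d_\theta)$, and therefore $\mathbb E_{P_\theta}(1-\phi)\le e^{-nd_\theta^2/4}$.

Now set $\Phi_\theta=-l_n(\theta)+(nd_\theta^2-\mathcal C_\gamma)/4$. The expectation $\mathbb E[(1-\phi)e^{\Phi_\theta}]$ is at most one when $\|\theta\|_\infty\le n$, and at most $e^{n/4}$ otherwise. Moreover, $\Pi(\|\theta\|_\infty>n)\le e^{-c'n^2}$ for some $c'>0$. Lemma A.3 applies with $E=\{\phi\le1/2\}$. Together with (16), it gives
$$\frac n4\int d_\theta^2\,d\widetilde q\le\Psi+\frac{C_1}4L(\widetilde s+1)\ell+\ell=O_P(La_n).\qquad∎$$

### A.5 Proofs of Corollaries 6.1 and 6.2

The assertions below the threshold are cases of Theorem 5.1.

For Corollary 6.1, we use the following consequence of [1, Theorem 5]. At the stated depth and for large $j\le n$, some network with $O(j\ell)$ nonzero edges in $[-1,1]$ approximates $f_0$ uniformly within $O(j/n+j^{-\alpha/p})$. Apply Theorem 5.2 with $j\asymp n^{p/(2\alpha+p)}$.

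For Corollary 6.2, apply Theorem 5.2 with $f^*=f_0$ and $s^*=O(1)$. ∎

### A.6 Proof of Theorem 6.1

We first show that
$$-\int l_n\,d\widehat q\ge K(\widehat q)+(1-o_P(1))\Lambda.\tag{17}$$
Fix $\rho>0$ and $D\in(e^{-2\rho},1)$. In the construction of Section A.1, take $b=\lfloor(\log M)/\rho\rfloor\asymp\ell$, and put $\bar n=n/(mb)\ge n^{c/2}$. Define
$$n_{B,\alpha}=\sum_{X_i\in B}\chi_\alpha(t_i)^2,\qquad z_{B,\alpha}=n_{B,\alpha}^{-1/2}\sum_{X_i\in B}\chi_\alpha(t_i)\epsilon_i.$$
We have $\mathbb En_{B,\alpha}=\bar n(1-O(1/b))$. Bernstein's inequality and a union bound give $n_{B,\alpha}/\bar n\to1$ uniformly. Given such a design, the $z_{B,\alpha}$ are independent standard normal variables, because the trapezoids have disjoint supports.

Draw $v_1,\dots,v_M\in\mathbb R^b$ as in Lemma A.2, and use the codebook $v_w/\sqrt{\bar n}$. Let $w(B)$ minimize $|z_B-v_w|$. Since $v_1=0$, we have $|v_{w(B)}|\le2|z_B|$. On block $B$, the function $F$ reduces the sum of squares by
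$$|z_B|^2-\sum_\alpha\Big(z_{B,\alpha}-\sqrt{n_{B,\alpha}/\bar n}\;v_{w(B),\alpha}\Big)^2\ge(1-o_P(1))|z_B|^2-|z_B-v_{w(B)}|^2,$$
uniformly in $B$.

By Lemma A.2 and the averaging argument used for (9), the total reduction is at least $(1-D-o_P(1))mb$, and $mb\sim\Lambda/\rho$. Lemma A.1 with $f_1=f_0$ now gives, w.h.p., a $q\in\mathcal Q_s$ with
$$K(q)=o(\Lambda),\qquad-\int l_n\,dq\ge\Big(\frac{1-D}{2\rho}-o_P(1)\Big)\Lambda.$$
The coefficient tends to one as $D\downarrow e^{-2\rho}$ and then $\rho\downarrow0$. The optimality of $\widehat q$ proves (17).

Fix $\omega\in(1,2)$. Since $\mathrm{KL}(\widehat q\|\pi)=K(\widehat q)+\Lambda$, (17) implies
$$-\omega\int l_n\,d\widehat q-\mathrm{KL}(\widehat q\|\pi)-\ell\ge(\omega-1-o_P(1))\Lambda.\tag{18}$$
The function $\Phi_\theta=-\omega l_n(\theta)-\frac12\omega(\omega-1)\sum_ig_\theta(X_i)^2$ satisfies $\mathbb Ee^{\Phi_\theta}=1$. Lemma A.3 and (18) give
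$$\int\sum_ig_\theta(X_i)^2\,d\widehat q\ge(2/\omega-o_P(1))\Lambda.$$
Taking $\omega$ close to one proves the first assertion.

For the second, let $E=\{\max_i\epsilon_i^2\le4\ell\}$, which holds w.h.p. For real $g$, consider
$$\mathbb E\big[e^{\omega(\epsilon_1g-g^2/2)}1\{\epsilon_1^2\le4\ell\}\big].$$
If $|g|\le1$, this is at most $e^{\omega(\omega-1)g^2/2}\le1+2g^2$. For every $g$ it is at most $n^{2(\omega-1)}$, because $\epsilon_1g-g^2/2\le\epsilon_1^2/2$. It is therefore always at most $1+Cn^{2(\omega-1)}(1-e^{-g^2/8})$.

By independence,
$$\mathbb E\big[1_Ee^{-\omega l_n(\theta)}\big]\le\exp\big(Cn^{2\omega-1}d_\theta^2\big).$$
Lemma A.3 with $\Phi_\theta=-\omega l_n(\theta)-Cn^{2\omega-1}d_\theta^2$, combined with (18), gives
$$Cn^{2\omega-1}\int d_\theta^2\,d\widehat q\ge(\omega-1-o_P(1))\Lambda.$$
Choose $\omega$ with $2\omega-1\le1+\delta$. Since $\Lambda/s\to\infty$, the second assertion follows. ∎
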